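# A Short Regret Proof for Multimodal Online Federated Learning with Modality Missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in the Internet of Things (IoT) produce streams of multimodal data, and some modalities often fail to arrive. Wang et al. modeled this setting as Multimodal Online Federated Learning (MMO-FL). They stated a regret bound of order $\mathcal O(\sqrt T+T(1-\beta))$, where $\beta$ bounds the available fraction of the model from below. We prove a bound of this order by one short argument that needs no smoothness. It covers any number $E$ of local iterations and any pattern of missing modalities. The explicit inequality of Wang et al. cannot be proved in full generality, because it is false for large $E$. We give a counterexample and show that the per-round cost in our replacement is tight for small learning rates. We also prove the original inequality, with its constants unchanged, for exactly those $E$, model sizes and attainable $\beta$ for which it is true.

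## I. Introduction

An IoT device may carry a camera, a microphone and several other sensors, while having too little storage to keep their output. In MMO-FL, introduced by Wang et al. [1], each device takes $E$ gradient steps on its newest data and a server averages the resulting models. When a sensor fails, the corresponding part of the local model is frozen for that round.

The regret analysis in [1] has three stages: one local iteration, several local iterations, and several local iterations with missing modalities. The last stage is the main result, [1, Theorem 3]. The second and third stages assume smoothness, and their bounds contain an extra term involving the smoothness constant.

This paper treats all three stages at once. We follow one client for one round and compare it with a hybrid model, which equals the optimum on the available modalities and the current model on the missing ones. Our contributions are these:

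1. We give a short proof of a regret bound for every $E\ge1$ and every missing pattern (Theorem 1). It uses no auxiliary lemma and no smoothness. It implies Theorems 1 and 2 of [1] and the rate asserted by [1, Theorem 3].
2. We show that its per-round cost cannot be lowered for small learning rates (Theorem 2).
3. We show that [1, Theorem 3] is false as printed. We determine the range of parameters in which it is true and prove it throughout that range (Theorem 3). With its last three terms multiplied by $E$, it holds everywhere.

Section II discusses earlier work. Sections III and IV fix the model and the algorithm, Section V states the results, and Section VI concludes. The appendices contain all proofs.

## II. Related Work

### A. Online Federated Learning

Regret bounds for federated online learning appear in [2], [3] and [4]. In those models a client meets a new loss at each step and updates every coordinate. Wang and Xu [5] analyze repeated steps on the same loss in a vertical setting, under assumptions parallel to those of [1]. Their proof expands the update of a whole round at once, and their bound has a term proportional to the smoothness constant.

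The arXiv text of [1] defers its proofs to appendices that it does not include. Hence [5] is the closest proof available to us for comparison.

### B. Multimodal Federated Learning

The model and assumptions studied here come from [1]. A sequel [6] treats imbalance in the quantity and quality of modalities, and it keeps the smoothness assumption and the associated term. Training with masked gradients is studied in an offline setting in [7]. Our analysis concerns the masked updates of [1] and makes no claim about its prototype-based mitigation algorithm.

### C. Subgradient Methods and Model Averaging

The ingredients of our proof are classical. The squared-distance potential is that of Zinkevich [8]. The estimate for $E$ consecutive steps is the cycle estimate of Nedić and Bertsekas [9] for incremental subgradient methods, with all component functions equal. Analyzing workers separately and then passing to their average by convexity appears in McDonald, Hall and Mann [10]. Comparison points that agree with the iterate on frozen coordinates are familiar from block coordinate descent.

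We combine these ideas for MMO-FL and determine how sharp the outcome is. No result of these papers is used without proof.

## III. System Model

**Table I. Key Notations**

| Symbol | Meaning |
|---|---|
| $K,\ T,\ E$ | Numbers of clients, global rounds and local iterations |
| $M$ | Number of modalities |
| $n=M+1$ | Number of blocks in the model |
| $D$ | Dimension of one block |
| $\eta>0$ | Learning rate |
| $\mathcal M_k^t$ | Blocks available to client $k$ in round $t$ |
| $\beta_k^t,\ \bar\beta$ | Available fraction and its average |

A model is a vector $\Theta=(\theta^0,\dots,\theta^M)\in(\mathbb R^D)^n$, where $\theta^0$ is the head and $\theta^m$ encodes modality $m$. All norms are Euclidean. We write $F_k^t(\Theta)=F_t(\Theta;\mathcal D_k^t)$ for the loss of client $k$ in round $t$, and $\Theta^t$ for the global model at the start of that round.

Let $\Theta^*$ minimize $\sum_{t,k}F_k^t$. With the normalization used in the theorems of [1], the regret is

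$$
\mathrm{Reg}_T=\sum_{t=1}^T\sum_{k=1}^K\bigl[F_k^t(\Theta^t)-F_k^t(\Theta^*)\bigr]. \tag{1}
$$

Our upper bounds hold for every realization of the data and the sensor failures, so expectations may be taken afterwards.

## IV. The Workflow of MMO-FL

Round $t$ consists of three steps.

**1) Client: data collection.** The working sensors determine a set $\mathcal M_k^t\subseteq\{0,\dots,M\}$ of available blocks. We count the head as available, so that, as in [1], an available fraction of $1$ means that nothing is missing. Put

$$
\beta_k^t=\frac{|\mathcal M_k^t|}{n},\qquad \bar\beta=\frac1{TK}\sum_{t,k}\beta_k^t .
$$

Let $P_k^t$ be the orthogonal projection that sets the blocks outside $\mathcal M_k^t$ to zero.

**2) Client: local update.** Starting from $\Theta_k^{t,0}=\Theta^t$, the client computes

$$
\Theta_k^{t,\tau+1}=\Theta_k^{t,\tau}-\eta P_k^t\nabla F_k^t(\Theta_k^{t,\tau}),\qquad \tau=0,\dots,E-1. \tag{2}
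$$

**3) Server: global update.** The uploaded models are averaged:

$$
\Theta^{t+1}=\frac1K\sum_{k=1}^K\Theta_k^{t,E}. \tag{3}
$$

## V. Theoretical Analysis

We use the five assumptions of [1], with the same numbering. Here $L,\sigma>0$, $\varphi\ge0$ and $\beta\in[0,1]$.

**Assumption 1.** Each $F_k^t$ is convex and differentiable.

**Assumption 2.** Every block gradient satisfies $\|\nabla_mF_k^t(\Theta)\|\le L$.

**Assumption 3.** Within each local run,

$$
\|\nabla F_k^t(\Theta_k^{t,\tau'})-\nabla F_k^t(\Theta_k^{t,\tau})\|\le\varphi\|\Theta_k^{t,\tau'}-\Theta_k^{t,\tau}\|.
$$

**Assumption 4.** Every coordinate of the models $\Theta_k^{t,\tau}$ and $\Theta^*$ lies in $[-\sigma,\sigma]$.

**Assumption 5.** $\beta_k^t\ge\beta$ for all $t$ and $k$.

Put $R_0=K\|\Theta^1-\Theta^*\|^2/(2\eta E)$. Theorem 3 of [1] asserts that, for $E>1$, these assumptions imply

$$
\mathrm{Reg}_T\le R_0+TKn\left[(5-2\beta)\eta L^2+2\eta Dn\varphi\sigma L+\frac{2(1-\beta)D\sigma L}{E}\right]. \tag{4}
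$$

We first give a bound that holds for every $E$, then show that it is tight, and finally return to (4).

### A. MMO-FL with local iterations $E\ge1$ and modality missing

**Theorem 1.** *Under Assumptions 1, 2 and 4, for every $E\ge1$ and $\eta>0$,*

$$
\mathrm{Reg}_T\le R_0+TKn\left[\frac{\bar\beta\,\eta EL^2}{2}+2(1-\bar\beta)\sqrt D\,\sigma L\right]. \tag{5}
$$

*If no modality is ever missing, Assumption 4 is not needed.*

*Proof.* See Appendix A. ∎

Assumption 5 gives $\beta\le\bar\beta\le1$. The following consequences are then immediate.

- With $\eta=2\sigma\sqrt D/(EL\sqrt T)$ and $\|\Theta^1-\Theta^*\|^2\le4nD\sigma^2$, we obtain the rate asserted in [1]:
$$
\mathrm{Reg}_T\le2Kn\sqrt D\,\sigma L\,\bigl(\sqrt T+(1-\beta)T\bigr).
$$
- For $\bar\beta=1$, (5) reads $\mathrm{Reg}_T\le R_0+\eta TKEnL^2/2$. This is [1, Theorem 1] when $E=1$. When $E>1$, it is [1, Theorem 2] with the smoothness term deleted.
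- Inequality (4) holds as printed whenever $E\le\min\{10-4\beta,\sqrt D\}$. It holds for every $E$ once its bracket is multiplied by $E$.

### B. Tightness of the regret bound

Call $\beta$ *attainable* if $\beta n$ is a positive integer. These are the values that $\beta_k^t$ can take.

**Theorem 2.** *Let $\beta$ be attainable and let $\eta EL\le2\sigma\sqrt D$. For every $\varepsilon>0$, every $K$ and every even $T$, some instance satisfies Assumptions 1–5 with $\varphi=0$ and all $\beta_k^t=\beta$, and has*

$$
\mathrm{Reg}_T\ge TKn\left[\frac{\beta\eta EL^2}{2}+(1-\beta)\bigl(2\sqrt D\,\sigma-\varepsilon\bigr)L\right]. \tag{6}
$$

*Proof.* See Appendix B. ∎

For these learning rates, the coefficient of $T$ in (5) is therefore optimal, even if Assumption 3 is added. In particular, the cost of a missing modality does not decay like $1/E$, since further local iterations do nothing for a frozen block.

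### C. The range of validity of the original bound

**Counterexample to (4).** Take $K=D=1$, $M=2$, $E=10$, $\eta=0.01$ and $T=100$. Let modality 2 always be missing, and set

$$
\Theta^1=(0,0,1),\qquad \Theta^*=(0,0,-1),\qquad F_1^t(\Theta)=\sqrt{1+\|\Theta-\Theta^*\|^2}.
$$

This loss is convex, $1$-Lipschitz and $1$-smooth on $\mathbb R^3$, and $\Theta^*$ is its unique minimizer. Its gradient at $\Theta^1$ vanishes on the two available blocks, so the model never moves. Assumptions 1–5 hold with $L=\varphi=\sigma=1$ and $\beta=2/3$.

The regret is $100(\sqrt5-1)>123$. The right side of (4) is $69$, and even with $\beta=0$ it is only $113$.

Some restriction on the parameters is thus necessary. The next theorem identifies it.

**Theorem 3.** *Fix $E$, $D$, $M$ and $\beta$, and consider the condition*

$$
(1-\beta)(\sqrt D-E)\ \ge\ \max\Bigl\{0,\ \frac{\beta E}{2}-(5-2\beta)\Bigr\}. \tag{7}
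$$

*(i) If (7) holds, then every instance satisfying Assumptions 1–5 obeys (4).*

*(ii) If (7) fails and $\beta$ is attainable, then some instance with these four parameters satisfies Assumptions 1–5 and violates (4).*

*Proof.* See Appendix C. ∎

For $\beta=1$, condition (7) says $E\le6$. For fixed $E$ and $\beta<1$, it holds once $D$ is large enough.

**Remark 1 (Lipschitz constant).** Assumption 2 of [1] calls the loss $L$-Lipschitz and specifies the blockwise inequality used above. One could also require the constant $L$ for the whole gradient, or require Assumption 3 at all pairs of points. Our upper bounds and the counterexample remain valid under these stronger hypotheses. Theorems 2 and 3(ii) refer to the assumptions as written here.

**Remark 2 (Bounded comparator).** Assumption 4 of [1] does not name $\Theta^*$ separately, but it must be read as including it. Otherwise, moving $\Theta^*$ to $(0,0,-R)$ in the counterexample would make the regret per round arbitrarily large, with $L$, $\varphi$ and $\sigma$ unchanged.

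## VI. Conclusion

The regret of MMO-FL can be bounded one client and one round at a time. Convexity handles both the local iterations and the averaging, and a hybrid comparator isolates the cost of missing modalities. The rate announced in [1] is correct and needs no smoothness. The explicit inequality of [1] holds under (7), and (5) replaces it in general.

## Appendix A. Proof of Theorem 1

Fix $t$ and $k$, and abbreviate

$$
f=F_k^t,\quad P=P_k^t,\quad b=\beta_k^t,\quad u=\Theta^*,\quad x_\tau=\Theta_k^{t,\tau},\quad g_\tau=P\nabla f(x_\tau),\quad \Gamma=\max_{\tau<E}\|g_\tau\|.
$$

Define the hybrid model $v=Pu+(I-P)x_0$.

The missing blocks do not move, so $P(x_\tau-u)=x_\tau-v$ and $P(x_\tau-x_0)=x_\tau-x_0$. Also $\|x_\tau-x_0\|\le\tau\eta\Gamma$. Convexity at $x_\tau$ and then at $x_0$ gives

$$
\begin{aligned}
\langle g_\tau,x_\tau-u\rangle=\langle\nabla f(x_\tau),x_\tau-v\rangle
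&\ge f(x_\tau)-f(v)\\
&\ge f(x_0)+\langle g_0,x_\tau-x_0\rangle-f(v)\\
&\ge f(x_0)-f(v)-\tau\eta\Gamma^2 .
\end{aligned}
$$

Since $x_{\tau+1}=x_\tau-\eta g_\tau$, expanding the square yields

$$
\|x_{\tau+1}-u\|^2\le\|x_\tau-u\|^2-2\eta\bigl(f(x_0)-f(v)\bigr)+(2\tau+1)\eta^2\Gamma^2. \tag{8}
$$

The models $v$ and $u$ differ only in the $(1-b)n$ missing blocks. By Assumption 4, each of these differences has norm at most $2\sigma\sqrt D$. Changing one block at a time, Assumption 2 gives $f(v)-f(u)\le2(1-b)n\sqrt D\,\sigma L$.

Sum (8) over $\tau<E$, use $\sum_{\tau<E}(2\tau+1)=E^2$, and divide by $2\eta E$. Adding the bound on $f(v)-f(u)$, we get

$$
f(x_0)-f(u)\le\frac{\|x_0-u\|^2-\|x_E-u\|^2}{2\eta E}+c_k^t,
\qquad
c_k^t:=\frac{\eta E\Gamma^2}{2}+2(1-b)n\sqrt D\,\sigma L. \tag{9}
$$

By (3) and convexity of the squared norm, $\sum_k\|\Theta_k^{t,E}-u\|^2\ge K\|\Theta^{t+1}-u\|^2$. The sum of (9) over $k$ and $t$ therefore telescopes to

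$$
\mathrm{Reg}_T\le R_0+\sum_{t,k}c_k^t. \tag{10}
$$

Assumption 2 gives $\Gamma^2\le bnL^2$, and (5) follows. Assumption 4 was used only on missing blocks. ∎

## Appendix B. Proof of Theorem 2

Put $s=\sigma\sqrt D$, $e=D^{-1/2}(1,\dots,1)\in\mathbb R^D$ and $z_m=\langle e,\theta^m\rangle$. Fix a set $\mathcal A$ of $\beta n$ blocks that contains the head. In every round, give every client the available set $\mathcal A$ and the loss

$$
F_k^t(\Theta)=(-1)^{t+1}L\sum_{m\in\mathcal A}z_m+L\sum_{m\notin\mathcal A}\sqrt{\varepsilon^2+(z_m+s)^2}.
$$

Assumptions 1, 2 and 5 hold. The gradient is constant along each local run, so Assumption 3 holds with $\varphi=0$. As $T$ is even, the linear terms cancel in the cumulative loss. Hence $\Theta^*=(-se,\dots,-se)$ is a minimizer.

Start from $\Theta^1=(se,\dots,se)$. An available block moves from $se$ to $(s-\eta EL)e$ in each odd round and returns in the next round. Since $\eta EL\le2s$, Assumption 4 holds.

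For each client, an available block contributes regret $Ls-L(s-\eta EL)=\eta EL^2$ per pair of rounds. A missing block stays at $se$ and contributes

$$
L\bigl(\sqrt{\varepsilon^2+4s^2}-\varepsilon\bigr)\ge L(2s-\varepsilon)
$$

per round. Adding these contributions gives (6). ∎

## Appendix C. Proof of Theorem 3

Put $s=\sigma\sqrt D$ and $r=2s/(\eta EL)$. Inequality (4) then reads $\mathrm{Reg}_T\le R_0+TKB$, where

$$
B=\eta nL^2\bigl[5-2\beta+(1-\beta)r\sqrt D\bigr]+2\eta Dn^2\varphi\sigma L.
$$

**Part (i).** If $\beta=1$, then (7) gives $E/2\le3$, and (4) follows from (5). Now let $\beta<1$, so that (7) gives $E\le\sqrt D$. By (10), it suffices to prove $c_k^t\le B$. We keep the notation of Appendix A.

Any two iterates of the local run are within distance $\Delta=2s\sqrt{bn}$ of each other. The mean of $g_0,\dots,g_{E-1}$ equals $(x_0-x_E)/(\eta E)$. By Assumption 3, each $g_\tau$ is within $\varphi\Delta$ of this mean. Thus

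$$
\Gamma\le\frac{\Delta}{\eta E}+\varphi\Delta=\sqrt{bn}\,(rL+2\varphi s).
$$

We also have $\Gamma\le\sqrt{bn}\,L$. With $\rho=\min\{1,r\}$, the two bounds give $\Gamma^2\le bn(\rho L^2+2\varphi sL)$. Substituting into the definition of $c_k^t$,

$$
c_k^t\le\eta nL^2\Bigl[\frac{bE\rho}{2}+(1-b)Er\Bigr]+\eta En\varphi sL.
$$

The last term is at most $\eta Dn\varphi\sigma L$, because $E\le\sqrt D$. The bracket decreases in $b$, because $\rho\le r$, so we may replace $b$ by $\beta$. Finally, (7) gives

$$
\frac{\beta E\rho}{2}\le\rho(5-2\beta)+\rho(1-\beta)(\sqrt D-E)\le5-2\beta+r(1-\beta)(\sqrt D-E).
$$

The bracket is therefore at most $5-2\beta+(1-\beta)r\sqrt D$, and $c_k^t\le B$.

**Part (ii).** If (7) fails, some $r\ge1$ satisfies

$$
\frac{\beta E}{2}+(1-\beta)Er>5-2\beta+(1-\beta)r\sqrt D. \tag{11}
$$

Indeed, take $r$ large if $(1-\beta)(\sqrt D-E)<0$, and take $r=1$ otherwise.

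Choose any $L,\sigma>0$ and set $\eta=2s/(rEL)$, so that Theorem 2 applies. As $\varepsilon\to0$, the right side of (6), divided by $TK$, tends to $\eta nL^2$ times the left side of (11). For $\varphi=0$, the quantity $B$ is $\eta nL^2$ times the right side of (11).

For small $\varepsilon$, there is therefore a $\delta>0$ such that the instance has $\mathrm{Reg}_T\ge TK(B+\delta)$ for all even $T$. Since (11) is strict, the same is true with a sufficiently small positive $\varphi$. In this instance $R_0$ does not depend on $T$, so (4) fails for large even $T$. ∎

## References

[1] H. Wang, X. Liu, X. Zhong, L. Chen, F. Liu and W. Zhang, "Multimodal online federated learning with modality missing in Internet of Things," arXiv:2505.16138, 2025.

[2] A. Mitra, H. Hassani and G. J. Pappas, "Online federated learning," in *Proc. IEEE CDC*, 2021.

[3] K. K. Patel, L. Wang, A. Saha and N. Srebro, "Federated online and bandit convex optimization," arXiv:2311.17586, 2023.

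[4] H. Sahu, P. Jawanpuria and P. Sharma, "FedSEA: Achieving benefit of parallelization in federated online learning," arXiv:2604.19336, 2026.

[5] H. Wang and J. Xu, "Online vertical federated learning for cooperative spectrum sensing," arXiv:2312.11363, 2023.

[6] H. Wang, W. Yang, X. Zhong, J. Zhou, F. Liu and W. Zhang, "Mitigating modality quantity and quality imbalance in multimodal online federated learning," arXiv:2508.11159, 2025.

[7] A. Mohtashami, M. Jaggi and S. U. Stich, "Masked training of neural networks with partial gradients," arXiv:2106.08895, 2021.

[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[9] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, no. 1, pp. 109–138, 2001.

[10] R. McDonald, K. Hall and G. Mann, "Distributed training strategies for the structured perceptron," in *Proc. NAACL-HLT*, 2010, pp. 456–464.
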